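\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\rS}{\mathbb S}
\newcommand{\rT}{\mathbb T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\dd}{\mathrm d}
\newcommand{\g}{\mathrm g}
\DeclareMathOperator{\inter}{int}

\title{Quasi-Static Feedback Equivalence of Multi-Input Flat Systems and Almost Global Transverse Linearization of a Quadrotor}
\author{Claude}
\date{Autonomous unpublished manuscript}

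\begin{document}
\maketitle

\begin{abstract}
We study when transverse feedback linearization can do without controller states, and on how large a set. Consider two feedback loops with the same number $m\ge2$ of inputs and no equilibria, each having a flat output along its closed loop. We prove that every smooth conjugacy between the closed loops extends to a quasi-static feedback equivalence of the control systems, valid for small auxiliary inputs. We apply this to control-affine systems on orientable manifolds of dimension $n>m\ge2$. A flat output along an embedded periodic orbit yields a quasi-static transverse feedback linearization (QSTFL) around the entire orbit, with any prescribed Brunovsk\'y indices and stabilizing gains. If the flat output is regular outside a closed codimension-two set of states missing the orbit, the linearization extends to almost every state that can be steered to the orbit. For a quadrotor with positive thrust and open convex input limits that admit hover, every admissible embedded periodic motion therefore has a memoryless stabilizer with exactly linear transverse dynamics on an open invariant set of full measure. Flatness cannot be omitted: we give a system that is transversely linearized by adding one integrator but has no QSTFL around its orbit, for any choice of outputs.
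\end{abstract}

\section{Introduction}
A vehicle on a closed route must settle into a periodic motion, but it need not pass a given point at a given time. Transverse feedback linearization (TFL) serves this purpose by making the dynamics transverse to the motion linear and time invariant~\cite{BH}. Static feedback achieves TFL only under involutivity conditions~\cite{NM,DN}. For a quadrotor, the usual design adds the thrust and its derivative as controller states~\cite{RM,AWN}.

Al Lawati and Akhtar~\cite{AA} replaced these states by quasi-static feedback, and later treated rotor failure in the same way~\cite{AA2}. Their quasi-static transverse feedback linearization (QSTFL) is local. It also needs the thrust axis to stay transverse to a surface containing the path, which fails even on a slowly flown vertical circle. Their work raises two questions. When can dynamic extension be removed around a whole orbit? On how large a set can the resulting linearization hold?

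The theory of flat systems~\cite{FLMR} gives local answers. Delaleau and Rudolph~\cite{DR} linearize flat systems by quasi-static feedback of a generalized state. Gst\"ottner, Kolar and Sch\"oberl~\cite{GKS} use the original state when the flat output depends only on $(x,u)$. These results hold near generic points. Hartl~\cite{Hartl} surveys the subject and determines, for a class of mechanical systems, which chain lengths are regular at rest. All of these constructions select derivatives of a fixed flat output as new inputs. Flatness-based designs with large domains use dynamic extension and several charts~\cite{CE}, or an additional virtual coordinate~\cite{vG}.

We choose the closed loop first and then construct a flat output that fits it. With two or more inputs, one component can be made to observe the whole closed loop, and the other components can then be prescribed freely. This coordinate exchange is borrowed from extension theorems for embeddings~\cite{Klee,Kal,Sri}. We combine it with a genericity argument of the type used in~\cite{Tak,GK}.

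To our knowledge, the following results are new:
(i)~for loops with $m\ge2$ inputs, no equilibria and a flat output along the closed loop, quasi-static equivalence is the same as conjugacy of the closed loops (Theorem~\ref{thm:equiv});
(ii)~for $n>m\ge2$ and an orientable state space, a flat output along an embedded orbit gives a QSTFL with arbitrary indices, which extends to almost every steerable state if the flat output is singular only over a codimension-two set of states (Theorem~\ref{thm:main});
(iii)~the quadrotor with positive thrust has an almost global QSTFL around each such orbit (Corollary~\ref{cor:quad}); and
(iv)~without flatness, dynamic extension can be strictly more powerful than quasi-static feedback (Theorem~\ref{thm:no}).
The positive results are existence theorems. They are global in the state as described, and local in the auxiliary input.

\section{Notation and Math Preliminaries}
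\subsection{Notation}
Smooth means $C^\infty$, and a null set is a set of measure zero. We write $\rS^1=\R/2\pi\mathbb Z$ and $\rT^m=(\rS^1)^m$. A vector field $F$ has flow $\Phi_F^t$. The Lie derivative of a map $a$ is $Fa$, and $j_F^ra=(a,Fa,\dots,F^ra)$. We call $a$ \emph{observable} if $j_F^ra$ is an immersion for some $r$. A \emph{conjugacy} from $F$ to $F'$ is a diffeomorphism $\sigma$ between their domains with $\sigma_*F=F'$.

\subsection{Math Preliminaries}
The first fact is the extension theorem for sections of a sheaf~\cite[Thm.~II.3.3.1]{God}. Its second part follows by applying the first part to the local inverses.

\begin{lemma}[Gluing]\label{lem:glue}
Let $Z$ be a subset of a metrizable space.

(i) Suppose that a germ of a map is given at each point of $Z$, and that each germ has a representative which also represents the germs at nearby points of $Z$. Then a single map on a neighborhood of $Z$ represents all of them.

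(ii) A map into a metrizable space that is a local homeomorphism at each point of $Z$, and that embeds $Z$, is a homeomorphism of a neighborhood of $Z$ onto an open set.
\end{lemma}

\begin{theorem}[Ballantine~\cite{Bal}]\label{thm:bal}
Every real square matrix with positive determinant is a product of five symmetric positive definite matrices.
\end{theorem}

\section{Modeling}
We consider a smooth system
\begin{equation}\label{eq:sys}
\Sigma:\quad \dot x=f(x)+G(x)u,\qquad x\in\cX,\quad u\in\cU,
\end{equation}
where $\cX$ is an orientable $n$-dimensional manifold and $\cU\subset\R^m$ is open and convex.

Following~\cite{FLMR}, let $\cE$ be the space of sequences $(x,u,\dot u,\dots)$ with the product topology, which is metrizable. A function on an open subset of $\cE$ is smooth if, for some $q$, it is locally a smooth function of $(x,u,\dots,u^{(q)})$. A map is smooth if its components are. A \emph{chart} is a diffeomorphism onto an open subset of another sequence space. We denote the total time derivative by $D$, and write $j^ry=(y,\dots,D^ry)$ and $jy=(y,Dy,\dots)$. In each use of Lemma~\ref{lem:glue} below, the order $q$ of every component is bounded independently of the point, so the glued maps are smooth.

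\begin{definition}[Flat output]
A \emph{flat output along} $Z\subset\cE$ is a smooth map $y$ from a neighborhood of $Z$ to $\rT^m$ with the following property. Near each point of $Z$, $jy$ is a chart and $(x,u)$ is a function of $j^ry$, with $r$ independent of the point. If such a $y$ exists, $\Sigma$ is \emph{flat along} $Z$.
\end{definition}

The condition on $y$ is local, so real-valued components are covered by reducing them modulo $2\pi$.

A \emph{feedback} is a smooth map $k:\cB\to\cU$ on an open set $\cB\subset\cX$. Its closed loop is $F=f+Gk$. Its \emph{graph} is $Z_k=\iota(\cB)$, where $\iota(x)=(x,k,Fk,F^2k,\dots)$. For every smooth function $\phi$,
\begin{equation}\label{eq:restrict}
(D\phi)\circ\iota=F(\phi\circ\iota).
\end{equation}
With $\nu=u-k(x)$, the map $(x,j\nu)$ is a chart over $\cB$ in which $Z_k=\{j\nu=0\}$.

\begin{definition}[Quasi-static equivalence]\label{def:qs}
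A \emph{quasi-static equivalence} from $(\Sigma,k)$ to $(\Sigma',k')$ is a diffeomorphism $\Psi$ between neighborhoods of $Z_k$ and $Z_{k'}$ such that $\Psi(Z_k)=Z_{k'}$, $\Psi$ commutes with $D$, and $(x,j\nu)$ is a chart for $\nu=(u'-k'(x'))\circ\Psi$.
\end{definition}

After shrinking the neighborhoods, we can write
\begin{equation}\label{eq:qsf}
u=\alpha(x,\nu,\dots,\nu^{(s)}),\qquad x'=\beta(x,\nu,\dots,\nu^{(s)}),
\end{equation}
with $\alpha(x,0)=k(x)$. Thus $\alpha$ is an invertible quasi-static feedback of the original state, as in~\cite[Def.~2.2]{GKS}. It has no controller states. Under it, $x'$ obeys $\dot x'=f'(x')+G'(x')(k'(x')+\nu)$ exactly, as long as $(x,j\nu)$ stays in a neighborhood of $\cB\times\{0\}$.

\section{Problem formulation}
Let $(\gamma,u^*)$ be a smooth $T$-periodic solution of~\eqref{eq:sys} such that $\gamma$ embeds $\R/T\mathbb Z$ in $\cX$. We call it an \emph{embedded periodic motion}. Let $\Gamma$ be the image of $\gamma$, let $\hat\Gamma\subset\cE$ be its lift, and put $\omega=2\pi/T$. Only the state curve has to be embedded. The path of a vehicle in space may cross itself.

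\begin{definition}[QSTFL]\label{def:qstfl}
A \emph{QSTFL around $\Gamma$} is a smooth map $(\xi,z,\nu)$ from a neighborhood of $\hat\Gamma$ to $\rS^1\times\R^{n-1}\times\R^m$ such that $(x,j\nu)$ and $(\xi,z,j\nu)$ are charts, $\hat\Gamma=\{z=0,\ j\nu=0\}$, and $Dz=Az+B\nu$ for a constant controllable pair $(A,B)$.
\end{definition}

This definition leaves the dynamics of $\xi$ free. Our construction linearizes them too. Suppose $n>m$, and choose any positive integers $\kappa_1,\dots,\kappa_m$ with sum $n-1$. Let $(A_c,B_c)$ be the Brunovsk\'y pair with chains $z^i\in\R^{\kappa_i}$, and choose any $K$ such that $A=A_c-B_cK$ is Hurwitz. The target is
\begin{equation}\label{eq:nf}
\dot\xi=\omega+z^1_1,\qquad \dot z=Az+B_c\nu .
\end{equation}
It has the flat output $y_\circ=(\xi,z^2_1,\dots,z^m_1)$. We equip it with the feedback $\nu=0$ and denote its closed loop by $F_\circ$.

Let $\cA$ be the set of states that piecewise constant inputs in $\cU$ can steer into every neighborhood of $\Gamma$. No feedback can attract a state outside $\cA$.

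\begin{problem}\label{prob}
Find a feedback $k$ on an open set $\cB\supset\Gamma$, with $k\circ\gamma=u^*$, that meets the following goals.

\textbf{G1} $(\Sigma,k)$ is quasi-statically equivalent to~\eqref{eq:nf} on an open subset of $\rS^1\times\R^{n-1}$, with $\Gamma$ corresponding to $\rS^1\times\{0\}$.

\textbf{G2} $\cB$ is forward invariant, and $\Gamma$ is invariant, is locally exponentially stable and attracts every point of $\cB$.

\textbf{G3} $\cA\setminus\cB$ is a null set.
\end{problem}

\begin{assumption}
We use one of two hypotheses, the second being the stronger.

\textbf{A1} $\Sigma$ is flat along $\hat\Gamma$.

\textbf{A2} $\Sigma$ is flat along $\{(x,u,\dots)\in\cE:x\notin\cS\}$, where $\cS\subset\cX\setminus\Gamma$ is closed in $\cX$ and is a countable, possibly empty, union of submanifolds of codimension at least two.
\end{assumption}

\section{Solution using a QSTFL}
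\subsection{Prescribing a flat output on a closed loop}
This subsection does not involve the orbit. We call a feedback \emph{regular} if its closed loop $F$ has at most finitely many zeros, and each eigenvalue of $\dd F$ at a zero has geometric multiplicity one. In particular, a feedback without equilibria is regular.

\begin{lemma}\label{lem:obs}
Let $k$ be regular, let $a:\cB\to\rT^m$ be observable, and fix an index $i$. There is a diffeomorphism $P$ of $\rT^m$ such that the single component $(P\circ a)_i$ is observable.
\end{lemma}
\begin{proof}
Regard $\rT^m$ as a submanifold of $\R^{2m}$, and let $V$ be the space of polynomials on $\R^{2m}$ of degree at most $2n$. Let $j^r_Fa$ be an immersion and put $N=2n(r+1)$. We show that $j_F^N(a_i+\phi\circ a)$ is an immersion for almost every $\phi\in V$.

Take a point $x$ with $F(x)\neq0$ and a tangent vector $v$ at $x$ of unit length in some Riemannian metric. Set
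\[
c(t)=a(\Phi_F^tx),\qquad \delta(t)=\dd(a\circ\Phi_F^t)v .
\]
Since $\delta^{(l)}(0)=\dd(F^la)v$, the curve $\delta$ vanishes at $t=0$ to order at most $r$. The same holds for $\dot c$, which is obtained by replacing $v$ with $F(x)$. Choose a linear form $\lambda$ such that both $\lambda\delta$ and $\lambda\dot c$ vanish to order at most $r$. For $\phi_l(y)=(\lambda(y-c(0)))^l$, $l=1,\dots,2n$, we have
\[
\dd\phi_l(c(t))\,\delta(t)=l\,\bigl(\lambda(c(t)-c(0))\bigr)^{l-1}\lambda\delta(t).
\]
These $2n$ functions vanish to distinct orders, all less than $N$. Hence
\[
(v,\phi)\longmapsto \dd\bigl(j_F^N(a_i+\phi\circ a)\bigr)v
\]
has rank at least $2n$ with respect to $\phi$. The unit tangent bundle has dimension $2n-1$. The zeros of this map are therefore covered by countably many submanifolds of dimension $\dim V-1$, and their projection to $V$ is null.

At a zero of $F$, the pair $(\dd a,\dd F)$ is observable, so $\dd a$ is nonzero on each of the finitely many complex eigenlines of $\dd F$. The covector $\dd(a_i+\phi\circ a)$ ranges affinely over the row space of $\dd a$. For almost every $\phi$ it is nonzero on these lines as well, and the Hautus test gives the immersion property at that point.

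Finally, choose $\phi$ small and outside these null sets, and let $P$ replace $y_i$ with $y_i+\phi(y)$.
\end{proof}

\begin{theorem}\label{thm:interp}
Let $m\ge2$, let $k:\cB\to\cU$ be regular, and let $\Sigma$ be flat along $Z_k$. A smooth map $b:\cB\to\rT^m$ equals $y\circ\iota$ for some flat output $y$ along $Z_k$ if and only if $b$ is observable.
\end{theorem}
\begin{proof}
Let $y$ be a flat output and $a=y\circ\iota$. Locally $x$ is a function of $j^ry$. By~\eqref{eq:restrict}, $j_F^ra$ then has local left inverses, so $a$ is observable. This proves necessity.

We next prove an exchange property. \emph{If one component $a_i$ is observable, then every smooth $c:\cB\to\rT^m$ with $c_i=a_i$ is the restriction of a flat output.} Let $e=j_F^Na_i$ be an immersion into $\rS^1\times\R^N$. On its normal bundle, the map $(x,w)\mapsto e(x)+w$ is a local diffeomorphism along the zero section. Let $\rho_x$ be its local inverse at $(x,0)$, followed by projection to $\cB$. The germs of $\rho_x\circ j^Ny_i$ at the points $\iota(x)$ are compatible. By Lemma~\ref{lem:glue}, they define a map $\pi$ near $Z_k$. It satisfies $\pi\circ\iota=\mathrm{id}$ and is locally a function of $j^Ny_i$ alone. Put
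\begin{equation}\label{eq:shear}
\tilde y=y+(c-a)\circ\pi .
\end{equation}
Then $\tilde y\circ\iota=c$ and $\tilde y_i=y_i$. Locally, \eqref{eq:shear} adds functions of $j^Ny_i$ to the other components, and subtracting the same functions inverts it. Hence $j\tilde y$ is locally a chart, and $(x,u)$ is a function of $j^{r+N}\tilde y$. Thus $\tilde y$ is a flat output.

Now let $b$ be observable. Lemma~\ref{lem:obs} gives diffeomorphisms $P,Q$ of $\rT^m$ such that the first component of $\bar a=P\circ a$ and the second component of $\bar b=Q\circ b$ are observable. Start from the flat output $P\circ y$ and exchange twice:
\[
\bar a\ \longrightarrow\ (\bar a_1,\bar b_2,\dots,\bar b_m)\ \longrightarrow\ \bar b .
\]
The first step keeps component one and the second keeps component two. Composing the resulting flat output with $Q^{-1}$ completes the proof.
\end{proof}

We can now classify feedback loops of flat systems. The sets $\cB$ and $\cB'$ below need not be small or relatively compact.

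\begin{theorem}\label{thm:equiv}
Let $\Sigma$ and $\Sigma'$ both have $m\ge2$ inputs. Let $k$ on $\cB$ and $k'$ on $\cB'$ be regular feedbacks, and suppose the systems are flat along $Z_k$ and $Z_{k'}$. Then $(\Sigma,k)$ and $(\Sigma',k')$ are quasi-statically equivalent if and only if their closed loops are conjugate. Moreover, every conjugacy $\sigma:\cB\to\cB'$ extends to an equivalence $\Psi$ with $\Psi\circ\iota=\iota'\circ\sigma$.
\end{theorem}
\begin{proof}
An equivalence restricts to a conjugacy by~\eqref{eq:restrict}. Conversely, let $\sigma$ be a conjugacy and $y'$ a flat output along $Z_{k'}$. The map $b=y'\circ\iota'\circ\sigma$ is observable. Theorem~\ref{thm:interp} gives a flat output $y$ with $y\circ\iota=b$, and~\eqref{eq:restrict} gives
\[
jy\circ\iota=jy'\circ\iota'\circ\sigma .
\]
At $\iota(x)$ take the germ of $(jy')^{-1}\circ jy$, using the local inverse at $\iota'(\sigma(x))$. These germs are compatible and commute with $D$. By both parts of Lemma~\ref{lem:glue}, they define a diffeomorphism $\Psi$ between neighborhoods of the graphs, with $\Psi\circ\iota=\iota'\circ\sigma$.

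Through $\Psi$, the map $(x',j\nu)$ is a chart near $Z_k$, where $\nu=u'-k'(x')$. In this chart $x=X(x',j^s\nu)$ for some $s$, and $X(x',0)=\sigma^{-1}(x')$. So $\partial X/\partial x'$ is invertible along $Z_k$. By the inverse function theorem and Lemma~\ref{lem:glue}(ii), $(x,j\nu)$ is a chart on a smaller neighborhood of $Z_k$.
\end{proof}

\begin{remark}
The condition $m\ge2$ is essential in Theorem~\ref{thm:interp}. For one input, a flat output is locally unique up to a change $y\mapsto\phi(y)$.
\end{remark}

\subsection{A closed loop in normal form}
It remains to find a feedback whose closed loop is conjugate to $F_\circ$. We first assign the monodromy. Assignment of multipliers is due to Brunovsk\'y~\cite{Bru}. The proof below adapts the time-invariant argument of Abdelgalil and Georgiou~\cite{AG}.

\begin{lemma}\label{lem:mono}
Let the smooth system $\dot\zeta=A_\perp(t)\zeta+B_\perp(t)\mu$ be controllable on every subinterval of $[0,T]$. Every matrix with positive determinant is its transition matrix over $[0,T]$ under some smooth feedback $\mu=L(t)\zeta$ supported in $(0,T)$.
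\end{lemma}
\begin{proof}
By variation of constants we may assume $A_\perp=0$. Divide $[0,T]$ into five intervals. Inside the $i$th, take a nonzero bump function $\chi\ge0$. Let $W(t)=\int_0^t\chi B_\perp B_\perp^\top$, and let $W_i\succ0$ be its final value. Let $\cP$ be the set of symmetric positive definite matrices. For $S\in\cP$, the path
\[
H(t)=I+W(t)(S-W_i^{-1})
\]
runs from $I$ to $W_iS$. Suppose $H(t)^\top\lambda=0$. Multiplying by $\lambda^\top W$ gives
\[
\lambda^\top(W-WW_i^{-1}W)\lambda+(W\lambda)^\top S\,(W\lambda)=0 .
\]
Both terms are nonnegative, since $0\preceq W\preceq W_i$. Thus $W\lambda=0$, and then $\lambda=0$. So $H$ is invertible, and it is the transition matrix under $L=\chi B_\perp^\top(S-W_i^{-1})H^{-1}$.

Concatenation attains every matrix in $W_5\cP\cdots W_1\cP$. For invertible $M$ we have $M\cP=\cP M^{-\top}$. The attained set is therefore $\cP^5M$ for some $M$ with $\det M>0$, and Theorem~\ref{thm:bal} applies.
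\end{proof}

Theorem~\ref{thm:interp} turns this first-order information into an exact conjugacy, with no nonresonance condition on $A$.

\begin{lemma}\label{lem:local}
Let $n>m\ge2$ and assume \textbf{A1}. There are a feedback $k_0$ near $\Gamma$, with $k_0\circ\gamma=u^*$, and a conjugacy $\sigma_0$ from $f+Gk_0$ to $F_\circ$ near $\rS^1\times\{0\}$, with $\sigma_0(\gamma(t))=(\omega t,0)$.
\end{lemma}
\begin{proof}
Since $\cX$ is orientable, there are tubular coordinates $(\vartheta,\zeta)\in\R/T\mathbb Z\times\R^{n-1}$ with $\gamma(t)=(t,0)$. Put $u=u^*(\vartheta)+\mu$. Along the motion, the $\zeta$-equation linearizes to $\dot\zeta=A_\perp\zeta+B_\perp\mu$.

This system is controllable on every interval. Indeed, on a short interval every variation of the flat output generates a solution of the variational equation of $\Sigma$. Variations that vanish near the initial time have arbitrary derivatives at the final time, so they reach every state variation.

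By Lemma~\ref{lem:mono}, we can choose $k_1=u^*(\vartheta)+L(\vartheta)\zeta$ with transverse monodromy $e^{TA}$. Let $F_1=f+Gk_1$. Since $1$ is not an eigenvalue of $e^{TA}$, the full monodromies of $F_1$ and $F_\circ$ both split as $1\oplus e^{TA}$. Hence some linear isomorphism $H_0$ intertwines them and sends $F_1(\gamma(0))$ to $F_\circ(0,0)$. Then $H_t=\dd\Phi_{F_\circ}^tH_0(\dd\Phi_{F_1}^t)^{-1}$ is $T$-periodic. It is the derivative along $\Gamma$ of
\[
\sigma_1(\vartheta,\zeta)=(\omega\vartheta,0)+H_\vartheta(0,\zeta),
\]
which is a diffeomorphism near $\Gamma$.

Write $O_2$ for terms that vanish on $\Gamma$ together with their first derivatives. The fields $F_1$ and $\sigma_1^*F_\circ$ agree on $\Gamma$ and have the same linearized flow there, so they differ by $O_2$. Put $b=y_\circ\circ\sigma_1$. Differentiation along a field tangent to $\Gamma$ preserves $O_2$. By induction,
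\begin{equation}\label{eq:O2}
F_1^lb=(F_\circ^ly_\circ)\circ\sigma_1+O_2,\qquad l\ge0 .
\end{equation}
Restrict $k_1$ to a small neighborhood of $\Gamma$. Then $b$ is observable by~\eqref{eq:O2}, $F_1$ has no zeros, and $\Sigma$ is flat along $Z_{k_1}$. Theorem~\ref{thm:interp} gives a flat output $y$ with $y\circ\iota=b$.

Glue the germs of $(jy_\circ)^{-1}\circ jy$ along $\hat\Gamma$, as in Theorem~\ref{thm:equiv}. This gives a chart $(\xi,z,j\nu)$ near $\hat\Gamma$ in which~\eqref{eq:nf} holds. By~\eqref{eq:O2},
\[
(\xi,z)\circ\iota=\sigma_1+O_2,\qquad \nu^{(l)}\circ\iota=O_2\quad(l\ge0).
\]
In this chart write $x=X(\xi,z,j^s\nu)$ and $u=U(\xi,z,j^s\nu)$. Compose the first identity with $\iota$ and differentiate at a point of $\Gamma$. The result is $\partial_{(\xi,z)}X\cdot\dd\sigma_1=I$. Also $X(\omega t,0,0)=\gamma(t)$. By Lemma~\ref{lem:glue}(ii), $X(\cdot,\cdot,0)$ is a diffeomorphism near $\rS^1\times\{0\}$. Let $\sigma_0$ be its inverse, and put $k_0(x)=U(\sigma_0(x),0)$. At $j\nu=0$, the identity $Dx=f+Gu$ says that $\sigma_0$ is the required conjugacy.
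\end{proof}

\section{Stability analysis}
We now enlarge the region of attraction of $k_0$. The next lemma is auxiliary. It uses the patches of Ancona and Bressan~\cite{AB}, and related almost global stabilizers appear in~\cite{Rif}. We give a proof because we need smoothness on an invariant set and agreement with $k_0$.

\begin{lemma}\label{lem:basin}
Let $k_0$ be as in Lemma~\ref{lem:local} and $\cS$ as in \textbf{A2}. There is a feedback $k$, equal to $k_0$ near $\Gamma$, on an open forward invariant set $\cB\subset\cX\setminus\cS$, such that $\Gamma$ attracts every point of $\cB$ and $\cA\setminus\cB$ is null.
\end{lemma}
\begin{proof}
\emph{Patches.} Let $P_0$ be the preimage under $\sigma_0$ of a small sublevel set of a quadratic Lyapunov function of $A$, so that $P_0\cap\cS=\emptyset$. We construct compact domains $P_1,P_2,\dots$ with smooth boundaries and constant inputs $k_1,k_2,\ldots\in\cU$. Writing $F_l=f+Gk_l$ and $Q_l=\bigcup_{i<l}P_i$, we require the following.

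(a) $F_l$ points strictly into $P_l$ on $\partial P_l\setminus Q_l$. For $l\ge1$, each of its trajectories from $P_l$ reaches $Q_l$.

(b) The interiors of the $P_l$ cover $\cA$, and their boundaries are pairwise transverse.

Consider an embedded constant-input arc that ends in an open set $O$. Take a flow box $(s,\zeta)$ with field $\partial_s$ in which the arc is $[0,\tau]\times\{0\}$. Use the thin domain $\{\|\zeta\|^2\le h(s)\}$, where $h$ is smooth and concave, equals $\epsilon(s+\epsilon)$ for $s\le\tau$, and becomes negative shortly after $\tau$. Its interior contains the arc, its boundary is crossed inward for $s\le\tau$, and its part with $s\ge\tau$ lies in $O$.

Working backward from $\inter P_0$ along a piecewise constant input gives a finite chain of such domains, each ending in the interior of the previous one. Countably many chains cover $\cA$. List them one after another. By Sard's theorem, successively adding small generic positive constants to the functions $h$ makes the boundaries transverse. This proves (a) and (b).

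\emph{Smoothing.} Put $C_l=\inter P_l\setminus Q_l$. Let $W_l$ be the set of points of $\inter P_l$ that belong to exactly one $P_i$ with $i<l$, lie on $\partial P_i$, and at which $F_l$ points strictly into $P_i$. This is a hypersurface with $C_l$ on one side and $C_i$ on the other, and $i$ is locally constant on it. By (a), $F_i$ crosses it in the same direction as $F_l$.

For a sufficiently small smooth function $\delta>0$ on $W_l$, the map $(w,s)\mapsto\Phi_{F_l}^{-s}(w)$, $0\le s\le\delta(w)$, parameterizes a collar in $C_l\cup W_l$. There $F_l=-\partial_s$, and $F_i$ also has $\dot s<0$. Give $W_l$ a complete metric. Let $\ell(w)$ be the maximum of $\|\dot w\|/|\dot s|$ for $F_i$ on the part of this collar over the closed unit ball about $w$. Now shrink $\delta$ so that $\delta\ell<1$ and $\delta(w)\to0$ as $w$ leaves compact subsets of $W_l$.

Take a smooth $\chi$ with values in $[0,1]$, equal to $1$ near $0$ and to $0$ near $1$. In the collar set
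\[
k=\chi(s/\delta)\,k_i+(1-\chi(s/\delta))\,k_l ,
\]
and set $k=k_l$ on the rest of $C_l$. These values lie in $\cU$ by convexity. Because $\delta\to0$, every limit point of the collar lies in the collar or in $Q_l$. Hence $k$ is smooth on $C_l$ and equals $k_l$ near $\partial P_l\setminus Q_l$. It follows that $k=k_i$ on both sides of $W_l$. So $k$ is smooth on the open set $\bigcup_l(C_l\cup W_l)$.

In the collar the closed loop is a convex combination of $F_i$ and $F_l$, and it equals $-\partial_s$ near $s=\delta$. A trajectory in the collar thus has $\dot s<0$, cannot leave through $s=\delta$, and moves a distance less than one in $w$. It stays in a compact set, crosses $W_l$ in finite time, and enters $C_i$.

\emph{Null sets.} We show by induction on $l$ that almost every point of $C_l$ reaches $C_0$. A trajectory from $C_l$ that avoids the collar follows $F_l$ until it first meets some $\partial P_i$, $i<l$, outside $W_l$. Either that point lies on two boundaries, or $F_l$ is tangent to $\partial P_i$ there. Consider the map $(t,w)\mapsto\Phi_{F_l}^{-t}(w)$ with $w\in\partial P_i$. Initial points of the first kind lie in its image of a null set, and those of the second kind are its critical values. Both sets are null. Every other trajectory lies in some $C_i$, $i<l$, at a rational time. Preimages of null sets under flow maps are null, so the induction closes.

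Let $\cB$ be the set of points whose trajectory reaches $C_0$ without meeting $\cS$. It is open and forward invariant, and it is attracted to $\Gamma$. The trajectories that meet $\cS$ fill a null set, because $\cS$ has codimension at least two. Finally, $\cA$ is covered by the $C_l$ and the null sets $\partial P_l$.
\end{proof}

We can now solve Problem~\ref{prob}.

\begin{theorem}\label{thm:main}
Consider an embedded periodic motion of~\eqref{eq:sys}, with $n>m\ge2$. Fix any positive indices $\kappa_i$ with sum $n-1$ and any stabilizing gain $K$ in~\eqref{eq:nf}.

(i) A feedback satisfying \textbf{G1} and \textbf{G2} exists if and only if \textbf{A1} holds.

(ii) If \textbf{A2} holds, there is a feedback satisfying \textbf{G1}, \textbf{G2} and \textbf{G3}. It can be chosen to agree near $\Gamma$ with any $k_0$ that has the properties in Lemma~\ref{lem:local}.
\end{theorem}
\begin{proof}
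If \textbf{G1} holds, then $y_\circ\circ\Psi$ is a flat output along $\hat\Gamma$. Conversely, assume \textbf{A1} and restrict $k_0$ to a small forward invariant neighborhood of $\Gamma$. Then $\Sigma$ is flat along its graph. Theorem~\ref{thm:equiv}, applied to $\sigma_0$, gives \textbf{G1}, and $z(t)=e^{tA}z(0)$ gives \textbf{G2}. This proves (i).

For (ii), take $k$ and $\cB$ from Lemma~\ref{lem:basin}, so that \textbf{G2} and \textbf{G3} hold. Extend the conjugacy along the flow of $F=f+Gk$, as in~\cite{LM,KR}:
\[
\sigma(x)=\Phi_{F_\circ}^{-t}\bigl(\sigma_0(\Phi_F^tx)\bigr),\qquad \Phi_F^tx\in\inter P_0 .
\]
The field $F_\circ$ is complete, and the value does not depend on $t\ge0$. One $t$ serves for all points near a given point, and for any two given points. Hence $\sigma$ is an injective local diffeomorphism, and it conjugates $F$ to $F_\circ$ on $\sigma(\cB)$. Neither field has zeros. Since $\cB\cap\cS=\emptyset$, the system is flat along $Z_k$. Theorem~\ref{thm:equiv} gives \textbf{G1} on all of $\cB$.
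\end{proof}

\begin{remark}\label{rem:scope}
The admissible neighborhood of $j\nu=0$ may shrink toward $\partial\cB$, and $k$ need not extend continuously across $\partial\cB$. The gain $K$ is arbitrary but is fixed before the outputs are constructed. Those outputs need not be geometric path errors. The invariance asserted in \textbf{G2} is that of the motion $\Gamma$, which is the set $\cX^*$ in the stability theorem of~\cite{AA}.
\end{remark}

\section{Examples}
\subsection{Example 1: the quadrotor}
On $\cX=\R^6\times\mathsf{SO}(3)\times\R^3$, the quadrotor with mass $m_q$, inertia $J$ and input $u=(u_t,\tau)$ obeys
\begin{equation}\label{eq:quad}
\begin{aligned}
\dot p&=v, & \dot v&=\g e_3-u_tRe_3/m_q,\\
\dot R&=RS(\Omega), & J\dot\Omega&=\tau-\Omega\times J\Omega ,
\end{aligned}
\end{equation}
where $S(\Omega)$ is the cross-product matrix.

\begin{corollary}\label{cor:quad}
Let $\cU\subset(0,\infty)\times\R^3$ be open and convex and contain the hover input $(m_q\g,0)$. Take any embedded periodic motion of~\eqref{eq:quad} with inputs in $\cU$, any four positive indices with sum $11$, and any stabilizing $K$. Then Problem~\ref{prob} has a solution $k:\cB\to\cU$ with $\cX\setminus\cB$ null. No solution has $\cB=\cX$.
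\end{corollary}
\begin{proof}
Along the motion, the smooth curve $R(t)e_3$ misses some unit vector $b_0$. The set $\cS=\{Re_3=b_0\}$ is a closed submanifold of codimension two. For unit vectors $b\ne b_0$, choose a smooth family of rotations $\bar R(b)$ with $\bar R(b)e_3=b$. As in~\cite{WKK}, define a yaw angle by $R=\bar R(Re_3)\exp(\psi S(e_3))$. Since $u_t>0$, the relation $u_tRe_3=m_q(\g e_3-\ddot p)$ determines $u_t$ and $Re_3$. Then $\psi$ determines $R$, and differentiation gives $\Omega$ and $\tau$. So $(p,\psi)$ is a flat output off $\cS$, and \textbf{A2} holds.

Every state can be steered to hover at the origin with inputs close to $(m_q\g,0)$. First, the torque $-\epsilon J\Omega/\|J\Omega\|$ decreases $\|J\Omega\|$ to zero at rate $\epsilon$. Next, a slow rotation reaches $R=I$, $\Omega=0$, at some $(p_0,v_0)$. Finally, follow $p(t)=(p_0+tv_0)\chi(t/t_1)$, where the cutoff $\chi$ falls from $1$ to $0$ inside $(0,1)$. The derivatives of $p$ of orders two to four are $O(1/t_1)$, so by flatness near hover the inputs are close to $(m_q\g,0)$ for large $t_1$. Time reversal, with the signs of $v$ and $\Omega$ changed, steers hover to every state. Approximating by piecewise constant inputs gives $\cA=\cX$, and Theorem~\ref{thm:main} applies.

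For any solution, $\xi\circ\iota:\cB\to\rS^1$ has degree one on $\Gamma$. So $\Gamma$ has infinite order in $\pi_1(\cB)$, whereas $\pi_1(\cX)=\mathbb Z/2$.
\end{proof}

Consider a vertical circle of radius $r$ flown at constant speed $v_d$, with $0<v_d^2<\g r$. If $\hat p$ is the outward radial unit vector, then $u_tRe_3/m_q=\g e_3+(v_d^2/r)\hat p$. This vector is nonzero and lies in the plane of the circle, and its radial component changes sign. So the thrust axis is somewhere tangent to the path. The condition $\langle\nabla h_2,Re_3\rangle\neq0$ of~\cite{AA} then fails for every function $h_2$ that vanishes on the path. Corollary~\ref{cor:quad} applies to this motion.

\begin{remark}
Where the design of~\cite{AA} applies with positive speed, it can serve as $k_0$. Its closed loop has $\dot z=Az$ and a smooth asymptotic phase $\varphi$ with $\dot\varphi=\omega$~\cite{KR}. The coordinate $\xi=\varphi+(A^{-1}z)^1_1$ then gives~\eqref{eq:nf} at $\nu=0$. Under the hypotheses of Corollary~\ref{cor:quad}, that controller therefore agrees near the orbit with an almost global QSTFL controller.
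\end{remark}

\subsection{Example 2: a controller state that cannot be removed}
Let $w\in\R^2$ and $e(\theta)=(\cos\theta,\sin\theta)^\top$. Consider
\begin{equation}\label{eq:no}
\begin{aligned}
\dot\theta&=1+\|\ddot w\|^2,\qquad \dot\eta=u_2,\\
w^{(3)}&=\eta\,e(\theta)+u_1e'(\theta),
\end{aligned}
\end{equation}
with state $x=(\theta,w,\dot w,\ddot w,\eta)\in\rS^1\times\R^7$ and input $u\in\R^2$. Take $\Gamma=\rS^1\times\{0\}$ and $u^*=0$.

\begin{theorem}\label{thm:no}
System~\eqref{eq:no} is globally transversely feedback linearizable after one integrator is added. It has no QSTFL around $\Gamma$ in the sense of Definition~\ref{def:qstfl}.
\end{theorem}
\begin{proof}
We have
\[
w^{(4)}=(u_2-u_1\dot\theta)\,e+(\dot u_1+\eta\dot\theta)\,e' .
\]
With $u_1$ as a controller state, $(\theta,j^3w)$ are global coordinates and the decoupling matrix is orthogonal. Hence $w^{(4)}$ can be taken as the new input, which proves the first claim.

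Suppose that $(\xi,z,\nu)$ is a QSTFL. Let $y$ be a linear flat output of the controllable system $\dot z=Az+B\nu$. Then $(\xi,jy)$ is a chart.

We claim that $\partial w/\partial\xi=0$, using the ruled-manifold argument of~\cite{Slu,Rou}. Otherwise $(w_i,jy)$ is a chart on some open box, for some $i$. In this chart, let $r$ be the highest order of derivative of $y$ on which $q=(\theta,w,\dot w)$ depends. There is such an $r\ge0$, since the five components of $q$ are independent. Now
\[
Dq=\frac{\partial q}{\partial w_i}\,\dot w_i+\sum_{l\le r}\frac{\partial q}{\partial y^{(l)}}\,y^{(l+1)},
\]
and $\dot w_i$ is a component of $q$. At a point where $\partial q/\partial y^{(r)}\ne0$, varying a suitable component of $y^{(r+1)}$ leaves $q$ fixed and moves $Dq$ along a nontrivial segment. But for fixed $q$, the vector $Dq=(1+\|\ddot w\|^2,\dot w,\ddot w)$ lies on a paraboloid, which contains no segment. This proves the claim.

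So $w$ and its time derivatives are locally functions of $(z,j\nu)$ alone. The matrices
\[
M=\frac{\partial (j^2w)}{\partial z}\in\R^{6\times7},\qquad N=\frac{\partial w^{(3)}}{\partial z}\in\R^{2\times7}
\]
are therefore constant along the connected set $\hat\Gamma$. We have $\eta=e(\theta)^\top w^{(3)}$, and $w^{(3)}=0$ on $\hat\Gamma$. On $\hat\Gamma$ it follows that
\[
\det\frac{\partial x}{\partial(\xi,z)}
=\frac{\partial\theta}{\partial\xi}\det\begin{bmatrix}M\\ e(\theta)^\top N\end{bmatrix}
=\frac{\partial\theta}{\partial\xi}\,\langle e(\theta),c\rangle
\]
for a constant $c\in\R^2$. This vanishes for some $\theta$. That is impossible, because $(x,j\nu)$ and $(\xi,z,j\nu)$ are both charts.
\end{proof}

\begin{remark}
The obstruction appears only around the whole orbit. The input $\nu=(w_1^{(3)},w_2^{(4)})$ is quasi-static where $\sin\theta\ne0$, and the opposite choice works where $\cos\theta\neq0$. If the first equation of~\eqref{eq:no} is changed to $\dot\theta=1+w_1$, then $(\theta,w_2)$ is a flat output, and Theorem~\ref{thm:main} removes the obstruction.
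\end{remark}

\section{Conclusions}
For regular feedback loops with at least two inputs and a flat output along the graph, the closed-loop dynamics and the number of inputs determine the quasi-static equivalence class (Theorem~\ref{thm:equiv}). For system~\eqref{eq:sys} with $n>m\ge2$, flatness along an embedded orbit therefore makes controller states unnecessary. Under \textbf{A2}, the exact linearization covers almost every state that any controller could attract (Theorem~\ref{thm:main}). For the quadrotor this is a set of full measure, and the controller respects thrust positivity and convex actuator limits that admit hover. For non-flat systems a controller state can be unavoidable (Theorem~\ref{thm:no}). We have not minimized the number of derivatives in~\eqref{eq:qsf}, and we do not know whether \textbf{A1} can be replaced by flatness near each point of the orbit separately.

{\footnotesize
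\begin{thebibliography}{99}
\bibitem{BH} A. Banaszuk and J. Hauser, ``Feedback linearization of transverse dynamics for periodic orbits,'' \emph{Syst. Control Lett.}, vol.~26, 1995.
\bibitem{NM} C. Nielsen and M. Maggiore, ``On local transverse feedback linearization,'' \emph{SIAM J. Control Optim.}, vol.~47, 2008.
\bibitem{DN} R. S. D'Souza and C. Nielsen, ``An algorithm for local transverse feedback linearization,'' arXiv:2109.00641.
\bibitem{RM} A. Roza and M. Maggiore, ``Path following controller for a quadrotor helicopter,'' in \emph{Proc. Amer. Control Conf.}, 2012.
\bibitem{AWN} A. Akhtar, S. L. Waslander, and C. Nielsen, ``Path following for a quadrotor using dynamic extension and transverse feedback linearization,'' in \emph{Proc. IEEE Conf. Decis. Control}, 2012.
\bibitem{AA} M. Al Lawati and A. Akhtar, ``Path-following control of a quadrotor using quasi-static transverse feedback linearization,'' in \emph{Proc. Eur. Control Conf.}, 2026, arXiv:2606.23218.
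\bibitem{AA2} M. Al Lawati and A. Akhtar, ``Quasi-static fault-tolerant feedback control of a quadrotor under rotor failure with provable safety guarantees,'' arXiv:2609.23918.
\bibitem{FLMR} M. Fliess, J. L\'evine, P. Martin, and P. Rouchon, ``A Lie--B\"acklund approach to equivalence and flatness of nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~44, 1999.
\bibitem{DR} E. Delaleau and J. Rudolph, ``Control of flat systems by quasi-static feedback of generalized states,'' \emph{Int. J. Control}, vol.~71, 1998.
\bibitem{GKS} C. Gst\"ottner, B. Kolar, and M. Sch\"oberl, ``Tracking control for $(x,u)$-flat systems by quasi-static feedback of classical states,'' \emph{SIGMA}, vol.~20, 071, 2024, arXiv:2110.12995.
\bibitem{Hartl} G. Hartl, ``Structural properties and control of flat systems: Quasi-static feedback linearization and triangular forms,'' dissertation, Johannes Kepler Univ. Linz, 2026, arXiv:2612.43368.
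\bibitem{CE} D. E. Chang and Y. Eun, ``Global chartwise feedback linearization of the quadcopter with a thrust positivity preserving dynamic extension,'' \emph{IEEE Trans. Autom. Control}, vol.~62, 2017.
\bibitem{vG} J. P. van Gool, H. G. de Marina, B. Jayawardhana, and S. Ahmed, ``Flatness-based geometric path following via guiding vector fields,'' arXiv:2610.08486.
\bibitem{Klee} V. L. Klee, ``Some topological properties of convex sets,'' \emph{Trans. Amer. Math. Soc.}, vol.~78, 1955.
\bibitem{Kal} S. Kaliman, ``Extensions of isomorphisms between affine algebraic subvarieties of $k^n$ to automorphisms of $k^n$,'' \emph{Proc. Amer. Math. Soc.}, vol.~113, 1991.
\bibitem{Sri} V. Srinivas, ``On the embedding dimension of an affine variety,'' \emph{Math. Ann.}, vol.~289, 1991.
\bibitem{Tak} F. Takens, ``Detecting strange attractors in turbulence,'' in \emph{Lecture Notes in Math.}, vol.~898. Springer, 1981.
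\bibitem{GK} J.-P. Gauthier and I. Kupka, \emph{Deterministic Observation Theory and Applications}. Cambridge Univ. Press, 2001.
\bibitem{God} R. Godement, \emph{Topologie alg\'ebrique et th\'eorie des faisceaux}. Hermann, 1958.
\bibitem{Bal} C. S. Ballantine, ``Products of positive definite matrices. III,'' \emph{J. Algebra}, vol.~10, 1968.
\bibitem{Bru} P. Brunovsk\'y, ``Controllability and linear closed-loop controls in linear periodic systems,'' \emph{J. Differ. Equ.}, vol.~6, 1969.
\bibitem{AG} M. Abdelgalil and T. T. Georgiou, ``Collective steering in finite time: Controllability on $\mathrm{GL}^+(n,\R)$,'' arXiv:2411.18766.
\bibitem{AB} F. Ancona and A. Bressan, ``Patchy vector fields and asymptotic stabilization,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~4, 1999.
\bibitem{Rif} L. Rifford, ``Stratified semiconcave control-Lyapunov functions and the stabilization problem,'' \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, vol.~22, 2005.
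\bibitem{LM} Y. Lan and I. Mezi\'c, ``Linearization in the large of nonlinear systems and Koopman operator spectrum,'' \emph{Physica D}, vol.~242, 2013.
\bibitem{KR} M. D. Kvalheim and S. Revzen, ``Existence and uniqueness of global Koopman eigenfunctions for stable fixed points and periodic orbits,'' \emph{Physica D}, vol.~425, 2021, arXiv:1911.11996.
\bibitem{WKK} J. Welde, M. D. Kvalheim, and V. Kumar, ``The role of symmetry in constructing geometric flat outputs for free-flying robotic systems,'' arXiv:2209.11869.
\bibitem{Slu} W. M. Sluis, ``A necessary condition for dynamic feedback linearization,'' \emph{Syst. Control Lett.}, vol.~21, 1993.
\bibitem{Rou} P. Rouchon, ``Necessary condition and genericity of dynamic feedback linearization,'' \emph{J. Math. Syst. Estim. Control}, vol.~4, 1994.
\end{thebibliography}
}

\end{document}
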